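# On second order optimality conditions for regular microstructures in relaxed non-convex variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scalar non-convex variational problems in $n$ variables are relaxed by Young measures. We study regular extremals, at which $k$ non-degenerate, affinely independent and regularly varying phases coexist in a mixing zone, and a single phase is present elsewhere. An explicit second variation is derived, whose non-negativity is necessary for a local minimum. Its greatest lower bound in $L^2$ is shown to be the exact constant of quadratic growth in an $L^1$-neighborhood of the state, with no restriction on the competing Young measures. This is proved for $k=1$ and $k=n+1$, and for $k=2$ and $k=n$ under a geometric condition at the boundary of the mixing zone. For arbitrary $k$ it is proved under Hörmander's condition, and for constant lamination directions in a strictly star-shaped zone. Examples show that the geometric condition cannot be omitted, and that the sufficient condition proposed by Mach is not valid as stated.

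*Keywords:* Young measures; Second variation; Quadratic growth; Strong local minimum

## Introduction

A variational integral whose integrand is not convex in the gradient need not attain its infimum. Relaxation by Young measures records the oscillations of the minimizing sequences. The first order conditions of the relaxed problem are an Euler equation and the Weierstrass maximum principle (cf. Refs. [1,2]). If the relaxed functional is not convex, they do not decide whether an extremal is a local minimum.

Mach [3, Theorem 9] obtained a second order necessary condition by varying along straight segments in the set of Young measures. He also stated that uniform positivity of the mean value of $\partial^2F/\partial u^2$ is sufficient for a local minimum [3, Theorem 10], in a neighborhood which is in general not a weak* one. Neither condition takes into account that a change of the state can move the atoms of the Young measure. Example 11 below satisfies both conditions and is not a local minimum. The sufficient condition therefore has to be corrected as well as sharpened.

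Matching necessary and sufficient conditions for multiple integrals are known at classical extremals, under a strict Weierstrass or quasiconvexity condition (cf. Refs. [4–7]). Such a condition excludes microstructure. Sufficient conditions for multidimensional control problems have been derived from duality (cf. Ref. [8]). For one independent variable there are second order theories of singular, relaxed and broken extremals (cf. Refs. [9–12]). We know of no matching pair of conditions for multiple integrals at a Young measure which is not a Dirac measure.

This article gives such a pair for the regular extremals of Definition 1, in the five cases listed in Theorem 10. The neighborhood restricts only the $L^1$-distance of the states, and the growth constant is exact. For $n\le3$ every possible number of affinely independent phases is covered, and two phases are covered in every dimension. For two or $n$ phases a geometric condition is imposed at the boundary of the mixing zone, and Example 13 shows that a positive second variation is not sufficient without it. For the other regular extremals we prove the necessary condition (Theorem 4) and a sufficient condition of Riccati type (Theorem 7), which are not claimed to match. Regularity is an assumption not made in Ref. [3]. It excludes, for instance, jumps of the volume fractions and continua of phases.

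Normalizing a sequence of variations and separating its weak limit from a remainder is a method of Refs. [4,6]. The new difficulty is that the second variation is degenerate, so the normalized states themselves may concentrate on singular measures. We estimate the energy of these measures by means of smooth test functions. The idea of adapting a smoothing kernel to a commutator, used in Lemma 8, comes from the theory of transport equations (cf. Ref. [13]).

## 1. The relaxed problem and its regular extremals

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and let $p\ge2$. The relaxed problem is

$$
\begin{aligned}
&\text{minimize }\ \bar\Phi(u,\nu):=\int_\Omega\int_{\mathbb R^n}F(x,u(x),s)\,\nu_x(ds)\,dx,\\
&\text{subject to }\ \int_{\mathbb R^n}s\,\nu_x(ds)=\nabla u(x)\ \text{ a.e.},\quad u\in W^{1,p}(\Omega),\quad u|_{\partial\Omega}=u_D.
\end{aligned}\tag{1}
$$

Here $\nu$ is a weakly measurable family of probability measures with $\iint|s|^p\,d\nu<\infty$, where $d\nu$ abbreviates $\nu_x(ds)\,dx$. The integrand $F$ is a Carathéodory function, bounded on bounded sets, and

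$$F(x,u,s)\ge c|s|^p-C(1+|u|^p).\tag{2}$$

The letters $c,C$ denote positive constants which may change from line to line.

By an *extremal* we mean a feasible couple $(u,\nu)$, with $u\in C^1(\bar\Omega)$, for which there is $\lambda\in L^\infty(\Omega;\mathbb R^n)$ with $\operatorname{div}\lambda\in L^\infty(\Omega)$ such that, a.e. in $\Omega$,

$$\int F_u(x,u,s)\,\nu_x(ds)=\operatorname{div}\lambda,\qquad \operatorname{supp}\nu_x\subset\operatorname*{argmax}_s\{\lambda\cdot s-F(x,u,s)\}.\tag{3}$$

A couple $(v,\mu)$ is a *variation* if $(u+v,\mu)$ is feasible. For $b\in C^1(\bar\Omega;\mathbb R^n)$ put

$$
\begin{aligned}
L(x,v,s):={}&F(x,u+v,s)-\int F(x,u,s')\,\nu_x(ds')\\
&-(\lambda+vb)\cdot(s-\nabla u)-v\operatorname{div}\lambda-\tfrac12v^2\operatorname{div}b.
\end{aligned}
$$

Green's theorem gives, for every variation,

$$\Delta(v,\mu):=\bar\Phi(u+v,\mu)-\bar\Phi(u,\nu)=\iint L(x,v(x),s)\,d\mu.\tag{4}$$

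The excess function $E(x,s):=L(x,0,s)$ is non-negative and vanishes on $\operatorname{supp}\nu_x$.

**Definition 1.** An extremal is *regular* with $k$ phases if the following conditions hold for some $b$.

**(R1)** We have $\nu_x=\sum_{i=1}^k\theta_i(x)\delta_{s_i(x)}$, where $\theta_i$ and $s_i$ are continuous on $\bar\Omega$ and $s_1(x),\dots,s_k(x)$ are affinely independent. The spaces

$$D(x):=\{s_i(x)-s_j(x);\ i,j\le k\}^\perp$$

extend to a $C^1$ family of subspaces on a neighborhood of $\bar\Omega$.

**(R2)** The function $L$ is continuous on $\bar\Omega\times\mathbb R\times\mathbb R^n$, after a change on a null set of $x$. Let

$$M:=\{x\in\Omega;\ \theta_i(x)>0\text{ for all }i\},\qquad Z:=\bar M.$$

For $x\in Z$ the zeros of $E(x,\cdot)$ are exactly $s_1(x),\dots,s_k(x)$. For $x\in\bar\Omega\setminus Z$ there is only one zero, and it is one of these points.

**(R3)** Near the points $(x,0,s_i(x))$ the derivatives of $L$ in $(v,s)$ up to order two exist and are jointly continuous. At these points $L_{ss}$ is positive definite and

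$$|\nabla_{(v,s)}L(x,0,s_i(x))|\le CE_i(x),\qquad E_i(x):=E(x,s_i(x)).$$

**(R4)** Each point of $\bar\Omega$ has a neighborhood $U$ and a non-empty truncated open cone $\mathcal C$ with vertex $0$ such that $(\bar\Omega\cap U)+\mathcal C\subset\Omega$ and $(Z\cap U)+\mathcal C\subset M$.

We call $M$ the *mixing zone*. Note that $\theta_iE_i=0$. Condition (R4) holds if $M=\Omega$, or if $M$ has a Lipschitz boundary and $Z\subset\Omega$.

On $Z$, the inequality in (R3) amounts to $F_u(x,u,s_i)=\operatorname{div}\lambda+b\cdot(s_i-\nabla u)$. By (3) and affine independence, this system can be solved for $b$ at each point. For $F=W(x,s)+G(x,u)$ it is solved by $b=0$. The terms with $b$ play the role of Goh's transformation (cf. Ref. [9]).

The quantity to be determined is the *growth constant*

$$\gamma_*:=\lim_{r\to0}\ \inf\left\{\frac{2\Delta(v,\mu)}{\|v\|_2^2};\ (v,\mu)\text{ a variation},\ 0<\|v\|_1\le r\right\}.\tag{5}$$

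No closeness of $\mu$ to $\nu$ is required. By Rellich's theorem, the restriction $\|v\|_1\le r$ is eventually satisfied along every feasible sequence whose Young measures converge weakly* to $\nu$ with bounded $p$-th moments.

If $v=0$, then $\Delta(0,\mu)\ge0$, with equality only for $\mu=\nu$. Thus $\gamma_*>0$ means that $(u,\nu)$ is a strict local minimum with quadratic growth.

## 2. Necessary and sufficient conditions of the second order

Throughout this section $(u,\nu)$ is a regular extremal. We fix an extension of $D$ and denote the orthogonal projector onto $D(x)$ by $P(x)$. A *section* is a $C^1$ vector field $X$, compactly supported in the domain of $D$, with $X(x)\in D(x)$.

The Hessian of $L$ at $(x,0,s_i(x))$ is the form

$$q_i(x;w,\sigma)=A_i\sigma\cdot\sigma+2w\,\beta_i\cdot\sigma+h_iw^2,$$

where $A_i=F_{ss}$, $\beta_i=F_{us}-b$ and $h_i=F_{uu}-\operatorname{div}b$ are evaluated at $(x,u(x),s_i(x))$. Put

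$$S:=\sum_i\theta_iA_i^{-1},\qquad a:=\sum_i\theta_iA_i^{-1}\beta_i,\qquad h:=\sum_i\theta_i(h_i-A_i^{-1}\beta_i\cdot\beta_i),$$

and

$$H_i(x;w,\ell):=\max_\sigma\{2\ell\cdot\sigma-q_i(x;w,\sigma)\},\qquad H:=\sum_i\theta_iH_i=S\ell\cdot\ell-2w\,a\cdot\ell-hw^2.$$

We define two quadratic forms with continuous coefficients:

$$\bar q(x;w,\xi):=\max_{\ell\in\mathbb R^n}\{2\ell\cdot\xi-H(x;w,\ell)\}=S^{-1}(\xi+wa)\cdot(\xi+wa)+hw^2,\tag{6}$$

$$q(x;w,\xi):=\max_{\ell\in D(x)}\{2\ell\cdot\xi-H(x;w,\ell)\}=\min_{z\perp D(x)}\bar q(x;w,\xi+z).\tag{7}$$

The form $q$ is convex in $\xi$ and depends on $\xi$ only through $P\xi$. The *second variation* is

$$Q(w):=\int_Mq(x;w,\nabla w)\,dx+\int_{\Omega\setminus M}\bar q(x;w,\nabla w)\,dx,\tag{8}$$

and its greatest lower bound is

$$\gamma:=\inf\{Q(w);\ w\in C_c^\infty(\Omega),\ \|w\|_2=1\}.$$

The number $\gamma$ is finite, since $\gamma\ge\min h$.

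Two preliminary lemmas are needed. Given $(x,s)$, let $i=i(x,s)$ be the least index for which $s_i(x)$ is nearest to $s$, and let $\sigma:=s-s_i(x)$.

**Lemma 2.** *There are $\delta_0>0$ and a modulus of continuity $\omega$ such that*

$$L(x,v,s)\ge c(E_i+|\sigma|^2)-Cv^2\qquad\text{if }|v|\le\delta_0,\tag{9}$$

$$2L(x,v,s)\ge q_i(x;v,\sigma)-\omega(|v|+|\sigma|)(v^2+|\sigma|^2)\qquad\text{if }|v|,|\sigma|\le\delta_0.\tag{10}$$

**Proof.** Expand $2L$ at $(x,0,s_i)$. If $|v|,|\sigma|\le r_0$ with $r_0$ small, then (R3) shows that the terms of order zero and one add up to at least $E_i$. Since $A_i$ is positive definite, both inequalities follow in this range.

On the closed set $\{|\sigma|\ge r_0\}$ we have $E>0$. Moreover $L$ is continuous, and (2) implies

$$L(x,v,s)\ge c|s|^p-C(1+|v|^p).\tag{11}$$

Hence $L\ge c(1+|\sigma|^2)$ on that set, provided $|v|\le\delta_0$ and $\delta_0\le r_0$ is small. $\square$

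**Lemma 3.** *The number $\gamma_*$ does not change if $\|v\|_1$ is replaced by $\|v\|_\infty$ in (5).*

**Proof.** We use the classical level set argument of De Giorgi. It suffices to show that an inequality $2\Delta\ge\gamma'\|v\|_2^2$, valid for $\|v\|_\infty\le\delta\le1$, remains valid for $\|v\|_1\le r$ with $r$ small.

For $\kappa\in[\delta/2,\delta]$ let $\Omega_\kappa:=\{|v|>\kappa\}$. Let $v_\kappa$ be $v$ truncated at $\pm\kappa$, and let $\mu_\kappa$ equal $\nu$ on $\Omega_\kappa$ and $\mu$ elsewhere. Then $(v_\kappa,\mu_\kappa)$ is a variation to which the assumed inequality applies. Comparing the two variations, and using (11) and Jensen's inequality, we obtain

$$2\Delta(v,\mu)-\gamma'\|v\|_2^2\ge\int_{\Omega_\kappa}\big(c|\nabla v|^p-C(1+|v|^p)\big)\,dx\ge c\int_{\Omega_\kappa}|\nabla v|^p\,dx-C|\Omega_\kappa|.$$

The last step uses $|\Omega_\kappa|\le2r/\delta$ and Poincaré's inequality

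$$\|(|v|-\kappa)_+\|_p\le C|\Omega_\kappa|^{1/n}\|\nabla v\|_{L^p(\Omega_\kappa)}.$$

If the lower bound is non-negative for some $\kappa$, we are done. Otherwise, for all $\kappa\in[\delta/2,\delta]$, we have $|\Omega_\kappa|>0$ and $\int_{\Omega_\kappa}|\nabla v|\le C|\Omega_\kappa|$. By Poincaré's inequality with exponent one, $y(\kappa):=\int(|v|-\kappa)_+\,dx$ satisfies

$$0<y\le C|\Omega_\kappa|^{1+1/n}=C(-y')^{1+1/n}\quad\text{a.e.}$$

Thus $(y^{1/(n+1)})'\le-c$, and $c\delta/2\le y(\delta/2)^{1/(n+1)}\le r^{1/(n+1)}$. This is impossible for small $r$. $\square$

The necessary condition is obtained by varying the weights and the atoms together.

**Theorem 4.** *For every regular extremal, $\gamma_*\le\gamma$. If $(u,\nu)$ is a minimum among the feasible couples whose state is near $u$ in $W^{1,\infty}(\Omega)$, then $\gamma\ge0$.*

**Proof.** Let $w\in C_c^\infty(\Omega)$, and let $z\perp D$ be a continuous field with compact support in $M$. Write $z=\sum\alpha_is_i$ with $\sum\alpha_i=0$ and $\alpha_i\in C_c(M)$. Put

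$$\ell:=S^{-1}(\nabla w+z+wa),\qquad\sigma_i:=A_i^{-1}(\ell-w\beta_i).$$

Then $\sum\theta_i\sigma_i=\nabla w+z$ and $\sum\theta_iq_i(x;w,\sigma_i)=\bar q(x;w,\nabla w+z)$. For small $t$,

$$\mu^t:=\sum_i(\theta_i-t\alpha_i)\,\delta_{s_i+t\sigma_i+t^2\sum_j\alpha_j\sigma_j}$$

is a family of probability measures with mean $\nabla u+t\nabla w$. Its $i$-th weight vanishes wherever $E_i>0$. By (R3) and Taylor's formula,

$$2t^{-2}\Delta(tw,\mu^t)\to\int_\Omega\bar q(x;w,\nabla w+z)\,dx.$$

The minimizing $z$ in (7) is continuous and bounded on $M$. Multiplying it by cut-off functions which increase to $1$ on $M$, we make the last integral tend to $Q(w)$. Both assertions follow. $\square$

For the converse we use two published results.

*Friedrichs' lemma* (cf. Ref. [14, Lemma II.1]). Let $X\in C_c^1(\mathbb R^n;\mathbb R^n)$ and $f\in L^r(\mathbb R^n)$, $1\le r<\infty$. Let $\eta_\varepsilon=\varepsilon^{-n}\eta(\cdot/\varepsilon)$, where $0\le\eta\in C_c^\infty$ and $\int\eta=1$. Then

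$$X\cdot\nabla(f*\eta_\varepsilon)-(X\cdot\nabla f)*\eta_\varepsilon\to0\quad\text{in }L^r.$$

*Hörmander's estimate* (cf. Ref. [15]). Suppose that smooth fields $X_1,\dots,X_N$ and their iterated brackets span $\mathbb R^n$ at a point. Then there is $\varepsilon>0$ such that

$$\|f\|_{H^\varepsilon}\le C\Big(\|f\|_2+\sum_l\|X_l\cdot\nabla f\|_2\Big)$$

for all smooth $f$ supported near that point. By density this also holds for such $f\in H^1$.

We say that *Hörmander's condition* holds at $x$ if $D$ is $C^\infty$ near $x$, and its smooth sections and their iterated brackets span $\mathbb R^n$ at $x$. Let $Z_0$ be the compact set of points of $Z$ at which it fails.

**Lemma 5.** *Let $w\in L^2(\Omega)$ and $m\in L^2(\Omega;\mathbb R^n)$ be extended by zero. Suppose that, in the sense of distributions,*

$$X\cdot\nabla w=X\cdot m\ \text{ in }\mathbb R^n\text{ for every section }X,\qquad\nabla w=m\ \text{ in }\mathbb R^n\setminus Z.\tag{12}$$

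*Then $\int(w^2\operatorname{div}X+2wX\cdot m)\,dx=0$ for every section $X$, and*

$$\int_Mq(x;w,m)\,dx+\int_{\Omega\setminus M}\bar q(x;w,m)\,dx\ge\gamma\|w\|_2^2.$$

**Proof.** It suffices to find $w_\varepsilon\in C_c^\infty(\Omega)$ such that $w_\varepsilon\to w$ and $P\nabla w_\varepsilon\to Pm$ in $L^2(\Omega)$, and $\nabla w_\varepsilon\to m$ in $L^2(\Omega\setminus M)$.

For smooth $\varphi$, the couple $(\varphi w,\varphi m+w\nabla\varphi)$ also satisfies (12). By a partition of unity we may therefore assume that $w$ and $m$ have compact support in a set $U$ from (R4). Take $w_\varepsilon:=w*\eta_\varepsilon$ with $\operatorname{supp}\eta\subset\mathcal C$. Then $w_\varepsilon\in C_c^\infty(\Omega)$. The function $(\nabla w-m)*\eta_\varepsilon$ is supported in $(Z\cap U)+\mathcal C\subset M$, so $\nabla w_\varepsilon=m*\eta_\varepsilon$ outside $M$. Friedrichs' lemma, applied to the columns of $P$, gives the remaining convergence. $\square$

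A *concentration* is a couple $(\rho,\xi)$, where $\rho$ is a finite non-negative measure on $Z$ and $\xi\in L^2(\rho;\mathbb R^n)$, such that

$$\int(\operatorname{div}X+2X\cdot\xi)\,d\rho=0\quad\text{for every section }X.\tag{13}$$

Its energy is $J(\rho,\xi):=\int q(x;1,\xi)\,d\rho$. The model case is $\rho=w^2dx$ and $\xi=\nabla w/w$, but $\rho$ may be singular. The absolutely continuous case is treated in a form suited to averaging.

**Lemma 6.** *Let $(\Xi,\Pi)$ be a finite measure space, let $y:\Xi\to\mathbb R^n$ be measurable, and let $\xi\in L^2(\Pi;\mathbb R^n)$. Suppose that the image of $\Pi$ under $y$ is absolutely continuous with compact support in $M$, and that*

$$\int\big(\operatorname{div}X(y)+2X(y)\cdot\xi\big)\,d\Pi=0\quad\text{for every section }X.\tag{14}$$

*Then $\int q(y;1,\xi)\,d\Pi\ge\gamma\,\Pi(\Xi)$.*

**Proof.** Let $f$ be the density of the image measure. By Jensen's inequality we may replace $\xi$ by its conditional expectation given $y$, and regard it as a function on $M$. Then (14) gives $X\cdot\nabla f=2fX\cdot\xi\in L^1$. Friedrichs' lemma with $r=1$ justifies the chain rule

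$$X\cdot\nabla\sqrt{f+\varepsilon}=fX\cdot\xi/\sqrt{f+\varepsilon}.$$

Letting $\varepsilon\to0$, we see that $w=\sqrt f$ and $m=\sqrt f\,\xi$ satisfy (12). Lemma 5 gives the assertion. $\square$

Concentrations are the only possible obstruction to the equality $\gamma_*=\gamma$.

**Theorem 7.** *For every regular extremal there is a concentration $(\rho,\xi)$ with $\operatorname{supp}\rho\subset Z_0$ and $\rho(Z)\le1$ such that*

$$\gamma_*\ge\gamma\,(1-\rho(Z))+J(\rho,\xi).\tag{15}$$

*In particular, if a section $X$ satisfies the Riccati inequality*

$$\operatorname{div}X+H(x;1,X)\le-\gamma'\quad\text{on }Z_0,$$

*then $\gamma_*\ge\min\{\gamma,\gamma'\}$.*

**Proof.** *Step 1. Compactness.* By Lemma 3 there are variations $(v_j,\mu_j)$ such that

$$\delta_j:=\|v_j\|_\infty\to0,\qquad t_j:=\|v_j\|_2>0,\qquad2t_j^{-2}\Delta(v_j,\mu_j)\to\gamma_*.$$

Theorem 4 and (9) show that $\gamma_*$ is finite and that

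$$\iint(E_i+|\sigma|^2)\,d\mu_j\le Ct_j^2.\tag{16}$$

Put

$$w_j:=\frac{v_j}{t_j},\qquad m_j(x):=\frac1{t_j}\int\sigma\,\mu_{j,x}(ds),\qquad\theta_l^j(x):=\mu_{j,x}\{s;\ i(x,s)=l\},$$

and extend $v_j,w_j,m_j$ by zero. The sequence $m_j$ is bounded in $L^2$, and in $\Omega$

$$\nabla v_j-t_jm_j=\sum_i(\theta_i^j-\theta_i)s_i.\tag{17}$$

In particular $P\nabla w_j=Pm_j$. Along a subsequence, $w_j\rightharpoonup w$ and $m_j\rightharpoonup m$ in $L^2$, and

$$w_j^2\,dx\rightharpoonup w^2dx+\rho,\qquad w_jm_j\,dx\rightharpoonup wm\,dx+\varkappa$$

as measures on $\bar\Omega$. Here $\rho\ge0$ is the limit of $(w_j-w)^2dx$, and $\|w\|_2^2+\rho(\bar\Omega)=1$.

Near a point of $\bar\Omega\setminus Z$, all the functions $E_i$ except one, say $E_l$, are bounded away from zero. There $\theta_l=1$, and (16) gives $\int\theta_i^j\,dx\le Ct_j^2$ for $i\ne l$. Hence

$$\nabla w_j-m_j=t_j^{-1}\sum_{i\ne l}\theta_i^j(s_i-s_l)$$

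is locally bounded in $L^2$ and tends to zero locally in $L^1$. It follows that $(w,m)$ satisfies (12).

Rellich's theorem outside $Z$, and Hörmander's estimate near the points of $Z\setminus Z_0$, show that $w_j\to w$ in $L^2_{\rm loc}(\mathbb R^n\setminus Z_0)$. Thus $\operatorname{supp}\rho\subset Z_0$.

*Step 2. Volume fractions.* We claim that

$$(\theta_i^j-\theta_i)\,w_j^d\rightharpoonup0\quad\text{as measures on }\bar\Omega,\qquad d=0,1,2.\tag{18}$$

By (17), the fields

$$w_j^d(\nabla v_j-t_jm_j)=\frac{\nabla(v_jw_j^d)}{d+1}-t_jw_j^dm_j$$

are bounded in $L^1$. They tend to zero as distributions on $\mathbb R^n$, because $\|v_jw_j^d\|_1+\|t_jw_j^dm_j\|_1\le C\delta_j$. So they tend to zero as measures. By affine independence, $\theta_i^j-\theta_i$ is a linear function of the vector (17), with coefficients continuous in $x$. This proves (18).

*Step 3. The lower bound.* Fix $\ell_0,G\in C(\bar\Omega;\mathbb R^n)$ and put $\ell_j:=\ell_0+w_jG$. Let $N_j:=\{(x,s);\ |\sigma|^2\le\delta_j\}$. For large $j$, (9) gives $L(x,v_j,s)\ge0$ outside $N_j$. By (10), (16) and the definition of $H_i$,

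$$2t_j^{-2}\Delta(v_j,\mu_j)\ge\iint_{N_j}\big(2\ell_j\cdot\sigma/t_j-H_i(x;w_j,\ell_j)\big)\,d\mu_j-o(1).$$

We have $|w_j|+|\ell_j|\le C\delta_j/t_j$. By (16), the complement of $N_j$ has $\mu_j$-measure at most $Ct_j^2/\delta_j$, and the integral of $|\sigma|$ over it is at most $Ct_j^2/\sqrt{\delta_j}$. Extending the last integral to all $(x,s)$ therefore changes it by $O(\sqrt{\delta_j})$. The extended integral equals

$$\int_\Omega\Big(2\ell_j\cdot m_j-\sum_i\theta_i^jH_i(x;w_j,\ell_j)\Big)\,dx.$$

Each $H_i(x;w_j,\ell_j)$ is a polynomial of degree at most two in $w_j$, with continuous coefficients independent of $j$. By (18) we may replace $\theta_i^j$ by $\theta_i$ in the limit. With $\ell:=\ell_0+wG$ we obtain

$$\gamma_*\ge\int_\Omega\big(2\ell\cdot m-H(x;w,\ell)\big)\,dx+2\int G\cdot d\varkappa-\int H(x;1,G)\,d\rho.$$

For fixed $G$ the fields $\ell$ are dense in $L^2$, so the first integral may be replaced by $\int\bar q(x;w,m)\,dx$. The resulting inequality gives $\int G\cdot d\varkappa\le C(1+\|G\|_{L^2(\rho)}^2)$ for all $G$. By scaling $G$ and applying Riesz's theorem, $\varkappa=\xi\rho$ with $\xi\in L^2(\rho;\mathbb R^n)$. Taking the supremum over $G$ yields

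$$\gamma_*\ge\int_\Omega\bar q(x;w,m)\,dx+\int\bar q(x;1,\xi)\,d\rho.$$

Since $\bar q\ge q$, Lemma 5 gives (15).

*Step 4. The constraint.* For every section, $\int(w_j^2\operatorname{div}X+2w_jX\cdot m_j)\,dx=0$. We pass to the limit and subtract the identity of Lemma 5. This gives (13).

Finally, (7) and (13) imply

$$J(\rho,\xi)\ge-\int\big(\operatorname{div}X+H(x;1,X)\big)\,d\rho,$$

which proves the last assertion. $\square$

It remains to prove $J(\rho,\xi)\ge\gamma\rho(Z)$ for measures which may be singular and may charge $\partial M$.

Let first $k=2$ and $\tau:=s_2-s_1$. For $x\in Z$, let $\mathcal T(x)$ be the set of *inward* vectors. These are the vectors $y$ such that $x'+\zeta y'\in M$ for all $x'\in Z$ near $x$, all $y'$ near $y$, and all small $\zeta>0$. This is a version of Rockafellar's hypertangent cone.

The set $\{(x,y);\ y\in\mathcal T(x)\}$ is relatively open in $Z\times\mathbb R^n$. Each cone $\mathcal T(x)$ is non-empty by (R4), and it is convex because two inward steps can be made in succession. The sets

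$$\Gamma^\pm:=\{x\in Z;\ \pm y\cdot\tau(x)\ge0\text{ for all }y\in\mathcal T(x)\}$$

are therefore compact and disjoint. If $\partial M$ is of class $C^1$, they consist of the points where the inner normal is $\pm\tau/|\tau|$. The geometric condition for two phases is the following.

**(G)** No Lipschitz curve in $Z_0$, tangent to $D$ almost everywhere, joins $\Gamma^+$ to $\Gamma^-$.

**Lemma 8.** *Let $k=2$ and let (G) hold. Then $J(\rho,\xi)\ge\gamma\rho(Z)$ for every concentration supported in $Z_0$.*

**Proof.** *Step 1. Separation of $\Gamma^+$ and $\Gamma^-$.* In the open $\delta$-neighborhood of $Z_0$, let $d_\delta\in[0,\infty]$ be the distance from $\Gamma^+\cap Z_0$ associated with the length

$$\int\big(|\dot y|+\delta^{-1}|(I-P(y))\dot y|\big)\,dt.$$

Fix $\Lambda>0$. For small $\delta$ we have $d_\delta\ge\Lambda+2$ on $\Gamma^-\cap Z_0$. Otherwise the Arzelà–Ascoli theorem would produce a curve excluded by (G).

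The function $f:=\min\{(d_\delta-1)_+,\Lambda\}$ is locally Lipschitz and satisfies $|P\nabla f|\le1$ a.e. Mollifying $\pi f/(2\Lambda)$ at a small scale gives a smooth function $\chi$ near $Z_0$. It equals $0$ near $\Gamma^+\cap Z_0$, equals $\pi/2$ near $\Gamma^-\cap Z_0$, and satisfies $|P\nabla\chi|\le\pi/\Lambda$ on $Z_0$.

Testing (13) with $X\cos^2\chi$ and $X\sin^2\chi$ shows that

$$(\rho\cos^2\chi,\ \xi-\tan\chi\,\nabla\chi)\qquad\text{and}\qquad(\rho\sin^2\chi,\ \xi+\cot\chi\,\nabla\chi)$$

are concentrations. In the sum of their energies the mixed terms cancel, so this sum is at most

$$J(\rho,\xi)+\int q(x;0,\nabla\chi)\,d\rho\le J(\rho,\xi)+C\Lambda^{-2}.$$

Their supports avoid $\Gamma^-$ and $\Gamma^+$, respectively. Since $\Lambda$ is arbitrary and the phases may be interchanged, it suffices to treat the case $\operatorname{supp}\rho\cap\Gamma^-=\emptyset$.

*Step 2. Transversal averaging.* A partition of unity gives $Y\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ with $Y(x)\in\mathcal T(x)$ and $Y\cdot\tau>0$ on $\operatorname{supp}\rho$. Its flow $\Psi_\zeta$ maps $\operatorname{supp}\rho$ into $M$ for all small $\zeta>0$. Near $\operatorname{supp}\rho$, let $\alpha$ be the $C^1$ one-form with kernel $D$ and $\alpha(Y)=1$. Its Lie derivative $\dot\alpha:=\mathcal L_Y\alpha$ is continuous, and

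$$\Psi_\zeta^*\alpha=\alpha+\zeta\dot\alpha+\epsilon_\zeta,\qquad\sup_{\operatorname{supp}\rho}|\epsilon_\zeta|=o(\zeta).$$

Given a section $X$, put $X^\zeta:=(\nabla\Psi_\zeta)^{-1}X\circ\Psi_\zeta$ and $g_\zeta:=\alpha(X^\zeta)$. Since $(\Psi_\zeta^*\alpha)(X^\zeta)=0$ and $\partial_\zeta X^\zeta=[Y,X^\zeta]$, we have

$$g_\zeta=-(\zeta\dot\alpha+\epsilon_\zeta)(X^\zeta),\qquad Y\cdot\nabla g_\zeta=\dot\alpha(X^\zeta)+\partial_\zeta g_\zeta.$$

Piola's identity gives

$$\operatorname{div}X^\zeta=(\operatorname{div}X)\circ\Psi_\zeta-X^\zeta\cdot\nabla\log\det\nabla\Psi_\zeta.$$

Choose $\psi\in C_c^\infty(-2,-1)$ with $\int\psi^2=1$. For large $R$ let

$$\eta(\zeta):=\frac1{R\zeta}\,\psi^2\Big(\frac{\log\zeta}R\Big).$$

This is a probability density with compact support in $(0,e^{-R})$, and

$$\int_{\{\eta>0\}}\frac{|(\zeta\eta)'|^2}{\eta}\,d\zeta=\frac4{R^2}\int|\psi'|^2.\tag{19}$$

Near $\operatorname{supp}\rho$ the field $X^\zeta-g_\zeta Y$ is of class $C^1$ and tangent to $D$, so it can be used in (13). We multiply the resulting identity by $\eta$, integrate in $\zeta$, and integrate the term $\partial_\zeta g_\zeta$ by parts. This gives

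$$
\begin{aligned}
0=\iint\Big\{&\eta\Big[(\operatorname{div}X)\circ\Psi_\zeta+X^\zeta\cdot(2\xi-\nabla\log\det\nabla\Psi_\zeta)-g_\zeta(\operatorname{div}Y+2Y\cdot\xi)\Big]\\
&-(\zeta\eta)'\,\dot\alpha(X^\zeta)-\eta'\,\epsilon_\zeta(X^\zeta)\Big\}\,d\zeta\,d\rho.
\end{aligned}
$$

Every term except the first is a linear function of the vector $X(\Psi_\zeta(x))$, and $\eta'=0$ wherever $\eta=0$. Hence (14) holds with $d\Pi=\eta\,d\zeta\,d\rho$, with $y=\Psi_\zeta(x)$, and with a field $\xi_R(x,\zeta)$ independent of $X$. This field satisfies

$$|\xi_R-\xi|\le C\frac{|(\zeta\eta)'|}{\eta}+o(1)\Big(1+|\xi|+\frac{|\zeta\eta'|}{\eta}\Big)\qquad\text{as }R\to\infty.$$

By (19) and $\zeta\eta'=(\zeta\eta)'-\eta$, we have $\|\xi_R-\xi\|_{L^2(\Pi)}\to0$.

The image $\tilde\rho$ of $\Pi$ has compact support in $M$. By (14), its derivatives along sections are measures. So is its derivative along $Y$, because

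$$\int Y\cdot\nabla\varphi\,d\tilde\rho=-\iint\varphi(\Psi_\zeta(x))\,\eta'(\zeta)\,d\zeta\,d\rho\qquad(\varphi\in C^1).$$

For large $R$, the field $Y$ and the space $D$ span $\mathbb R^n$ near $\operatorname{supp}\tilde\rho$. Thus $\nabla\tilde\rho$ is a measure, and $\tilde\rho$ has a density in $BV$. Lemma 6 gives $\int q(y;1,\xi_R)\,d\Pi\ge\gamma\rho(Z)$. Letting $R\to\infty$ completes the proof. $\square$

Let now $k=n$. The vector product of $s_2-s_1,\dots,s_n-s_1$ orients the line $D$. So there is a section $X_0$ of unit length near $\bar\Omega$. Let $\Psi_t$ now denote its flow. The geometric condition for $n$ phases is the following.

**(G′)** If $\Psi_t(x)\in Z$ for all $t$ in a neighborhood of an interval $[0,l]$, then $x$ is a limit of points $x'$ such that $\Psi_t(x')\in M$ for $0\le t\le l$.

**Lemma 9.** *Let $k=n$ and let (G′) hold. Then $J(\rho,\xi)\ge\gamma\rho(Z)$ for every concentration.*

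**Proof.** Define the quadratic form

$$g(y;f,f'):=q\big(y;f,(f'-\tfrac12f\operatorname{div}X_0(y))X_0(y)\big).$$

We first show that, if $I$ is a bounded open interval and $\Psi_t(x)\in Z$ for $t\in I$, then

$$\int_Ig(\Psi_t(x);f,f')\,dt\ge\gamma\int_If^2\,dt\qquad\text{for all }f\in H_0^1(I).\tag{20}$$

By density and (G′), we may assume that $f\in C_c^\infty(I)$ and that the trajectory lies in $M$ on $\operatorname{supp}f$. Let $\varphi$ be a smooth probability density supported close to $x$. Take

$$d\Pi=f(t)^2\varphi(x')\,dt\,dx',\qquad y=\Psi_t(x'),\qquad\xi=\Big(\frac{f'}f-\frac12\operatorname{div}X_0(y)\Big)X_0(y).$$

The image of $\Pi$ is absolutely continuous, since each $\Psi_t$ is a diffeomorphism. Near $Z$ every section has the form $\phi X_0$, and the integrand of (14), multiplied by $f^2$, equals $\frac d{dt}\big(f^2\phi(\Psi_t(x'))\big)$. So Lemma 6 applies. Letting $\varphi$ concentrate at $x$ proves (20).

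Now let $(\rho,\xi)$ be a concentration and put $r:=X_0\cdot\xi+\frac12\operatorname{div}X_0$. Then $J(\rho,\xi)=\int g(y;1,r)\,d\rho$, and (13) becomes

$$\int(X_0\cdot\nabla\phi+2r\phi)\,d\rho=0\qquad(\phi\in C^1).$$

Fix $l>0$. Let $\hat\rho$ be the image of $dt\otimes\rho$ on $(0,l)\times Z$ under $(t,y)\mapsto(t,\Psi_{-t}(y))$. Test functions of the form $\phi(t,\Psi_{-t}(y))$ show that

$$\partial_t\hat\rho=2r(\Psi_t(x))\,\hat\rho.$$

Disintegrate $\hat\rho$ with respect to its marginal in $x$. Almost every conditional measure $\hat\rho_x$ satisfies the same equation on $(0,l)$, with $r(\Psi_t(x))\in L^2(\hat\rho_x)$. Its derivative is a finite measure, so it has a density, and by the equation this density lies in $W^{1,1}$. The square root $f_x$ of the density belongs to $H^1(0,l)$ and satisfies $f_x'=r(\Psi_t(x))f_x$. Moreover $\Psi_t(x)\in Z$ wherever $f_x(t)>0$.

Put $\chi(t):=\sin(\pi t/l)$. Apply (20) to $\chi f_x$ on each component of $\{f_x>0\}$, sum, and integrate in $x$. We obtain

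$$\int_0^l\!\!\int g(y;\chi,\chi'+r\chi)\,d\rho(y)\,dt\ge\gamma\rho(Z)\int_0^l\chi^2\,dt.$$

Since $\int_0^l\chi\chi'\,dt=0$, this says that

$$J(\rho,\xi)+\frac{\pi^2}{l^2}\int g(y;0,1)\,d\rho\ge\gamma\rho(Z).$$

Let $l\to\infty$. $\square$

The main result can now be stated.

**Theorem 10.** *Let (2) hold, and let $(u,\nu)$ be a regular extremal with $k$ phases. Assume one of the following:*

1. *Hörmander's condition holds on $Z$, as it always does for $k=1$;*
2. *$k=2$ and (G) holds;*
3. *$k=n$ and (G′) holds;*
4. *$k=n+1$;*
5. *$D$ is constant and $M$ is strictly star-shaped, that is, $x_0+\vartheta(Z-x_0)\subset M$ for some $x_0$ and all $0<\vartheta<1$.*

*Then $\gamma_*=\gamma$. Thus for every $\gamma'<\gamma$ there is $r>0$ such that*

$$\bar\Phi(\tilde u,\tilde\nu)\ge\bar\Phi(u,\nu)+\frac{\gamma'}2\|\tilde u-u\|_2^2$$

*for all feasible $(\tilde u,\tilde\nu)$ with $\|\tilde u-u\|_1\le r$, and no $\gamma'>\gamma$ has this property. In particular, $(u,\nu)$ is a strict local minimum with quadratic growth if and only if $\gamma>0$.*

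**Proof.** By Theorem 4 and (15), it suffices to prove $J(\rho,\xi)\ge\gamma\rho(Z)$ for the concentration of Theorem 7. In case 1 we have $\rho=0$. Cases 2 and 3 are Lemmas 8 and 9.

In case 4 we have $D=\{0\}$ and $q=hw^2$. Test functions supported in $M$ show that $h\ge\gamma$ on $M$, hence on $Z$. So $J=\int h\,d\rho\ge\gamma\rho(Z)$.

In case 5 take $x_0=0$ and the constant extension of $D$. Let $\varphi$ be a smooth probability density supported so close to $0$ that $\vartheta Z+\operatorname{supp}\varphi\subset M$. Testing (13) with $x\mapsto X(\vartheta x+z)$ shows that Lemma 6 applies to $d\Pi=\varphi(z)\,dz\,d\rho(x)$, $y=\vartheta x+z$, and the field $\xi/\vartheta$. Let the support of $\varphi$ shrink to $\{0\}$, and then let $\vartheta\to1$. $\square$

If $k=n+1$ and $M=\Omega$, then $\gamma_*=\min_{\bar\Omega}h$. Quadratic growth is then equivalent to the pointwise condition

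$$\int F_{uu}\,\nu_x(ds)-\operatorname{div}b-\int F_{ss}^{-1}(F_{us}-b)\cdot(F_{us}-b)\,\nu_x(ds)>0\quad\text{on }\bar\Omega.\tag{21}$$

This is a multidimensional condition of the generalized Legendre–Clebsch type. The condition of Ref. [3, Theorem 10] retains only its first term.

For $3\le k\le n-1$, which requires $n\ge4$, we have not determined when $\gamma_*=\gamma$ outside cases 1 and 5.

## 3. Examples

The first two examples compare Theorem 10 with the conditions of Ref. [3]. The third concerns the geometric conditions.

**Example 11.** Let $\Omega=(0,1)$, $u_D=0$, $p=4$, and

$$F(x,u,s)=(s^2-1+u)^2-\tfrac12u^2.$$

The growth assumptions of Ref. [3] hold with both exponents equal to $4$. The couple $u=0$, $\nu=\frac12(\delta_{-1}+\delta_1)$ is a regular extremal, with $\lambda=b=0$.

Since $F_{uu}\equiv1$, the sufficient condition of Ref. [3, Theorem 10] holds, and the neighborhood used there does not restrict the Young measure. The necessary condition of Ref. [3, Theorem 9] also holds, because its critical directions are supported at $s=\pm1$, where $F_u(x,0,s)=0$.

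However, let $0\ne v\in C_c^\infty(0,1)$ be small in $C^1$. Let $\mu_x$ be the probability measure on $\{\pm\sqrt{1-v(x)}\}$ with mean $v'(x)$. Then

$$\Delta(v,\mu)=-\tfrac12\|v\|_2^2<0.$$

So Theorem 10 of Ref. [3] is false as stated. Its proof loses the term $\iint F_u\,v\,d(\mu-\nu)$. The left-hand side of (21) equals $1-16/8=-1$, which is the correct value of $\gamma_*$.

**Example 12.** Let $n\ge2$ and $p=2$, and let $\Omega$ be the ball about $0$ of radius $R\in(1,\sqrt2)$. Write $x=(x',x_n)$, and let $e$ be the last coordinate vector. Put

$$\bar u:=x_n|x'|^2+\tfrac13x_n^3,\qquad\lambda:=\big(\nabla_{x'}\bar u,\ (|x|^2-1)_+\big),\qquad u_D:=\bar u,$$

$$F(x,u,s)=\tfrac12\min\{|s-e|^2,|s+e|^2\}+u\operatorname{div}\lambda-\tfrac\kappa2(u-\bar u)^2.$$

The state $\bar u$, with atoms $s_\pm=\lambda\pm e$ and weights $\theta_\pm=\frac12(1\pm\min\{|x|^2,1\})$, is a regular extremal. Indeed, with $b=0$,

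$$L=\min\big\{\tfrac12|s-s_+|^2,\ \tfrac12|s-s_-|^2+2\lambda_n\big\}-\tfrac\kappa2v^2.$$

The mixing zone is the unit ball, and it is surrounded by a pure phase. We have

$$Q(w)=\int_\Omega|\nabla_{x'}w|^2\,dx+\int_{\Omega\setminus M}|\partial_nw|^2\,dx-\kappa\int_\Omega w^2\,dx.$$

Let $\kappa_1$ be the value of $\gamma$ for $\kappa=0$. It is positive by Poincaré's inequality in $x_1$. Case 5 of Theorem 10 gives $\gamma_*=\kappa_1-\kappa$. The extremal is thus a strict local minimum for $\kappa<\kappa_1$, and it is not a local minimum for $\kappa>\kappa_1$. The sufficient condition of Ref. [3] fails for every $\kappa\ge0$.

**Example 13.** Let $n=p=2$, $x=(y,z)$, $s=(s',s'')$ and $u_D=0$. Let $\Omega$ be the interior of

$$([0,2]\times[0,1])\cup([1,3]\times[-1,0]).$$

Let $\phi$ be smooth and bounded, with $\phi(u)=u$ near $0$, and let

$$F=\tfrac12\big(s'-B(y)\phi(u)s''\big)^2+\big((s'')^2-1\big)^2-\tfrac\kappa2u^2,$$

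where $B$ is smooth. The couple $u=0$, $\nu=\frac12(\delta_{(0,-1)}+\delta_{(0,1)})$ is a regular extremal, with $\lambda=b=0$ and $M=\Omega$. Formula (8) gives $Q(w)=\int(w_y^2-\kappa w^2)\,dx$. Almost all horizontal chords of $\Omega$ have length $2$, so

$$\gamma=\pi^2/4-\kappa.$$

The segment $[0,3]\times\{0\}$ violates both (G) and (G′). We choose $B$ and $\kappa$ so that $\gamma_*<0<\gamma$.

Let $v\in W_0^{1,\infty}(\Omega)$ be uniformly small, with $|v_z|\le1$. Give the weights $\frac12(1\pm v_z)$ to the points $(v_y-Bvv_z\pm Bv,\ \pm1)$. This defines a variation with

$$2\Delta=\int_\Omega\big((v_y-Bvv_z)^2-\kappa v^2\big)\,dx.\tag{22}$$

The first term vanishes on solutions of Burgers' equation, and these can carry mass across the line $z=0$.

For $|\vartheta|\le\frac12$ define the sheared triangle $U(\vartheta,z)$ by $U=(1-|z+\vartheta U|)_+$. It is Lipschitz and supported in $|z|\le1$. It satisfies $U_\vartheta=UU_z$ and $U(\vartheta,z)=U(-\vartheta,-z)$. Also,

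$$\int_{z<0}U(-\tfrac12,z)^2\,dz=\frac4{27},\qquad\int_{z>0}U(-\tfrac12,z)^2\,dz=\frac{14}{27}.$$

For small $\varepsilon>0$, let $\vartheta(y)$ be smooth and non-decreasing, equal to $-\frac12$ for $y\le\frac32-\varepsilon$ and to $\frac12$ for $y\ge\frac32+\varepsilon$. Let $f_0$ and $f_1$ be the multiples of $\sin\frac{\pi y}2$ and $\sin\frac{\pi(y-1)_+}2$ which equal $1$ at $y=\frac32-\varepsilon$. With $\chi(z):=\min\{1,z_+/\varepsilon\}$, put

$$
V(y,z):=\begin{cases}
U(-\frac12,z)\,[\chi(z)f_0(y)+(1-\chi(z))f_1(y)],&0\le y\le\frac32-\varepsilon,\\
U(\vartheta(y),z),&|y-\frac32|\le\varepsilon,\\
V(3-y,-z),&\frac32+\varepsilon\le y\le3.
\end{cases}
$$

This function is Lipschitz. It vanishes at $y=0$ and $y=3$, on $\{y\le1,\ z\le0\}$, and on $\{y\ge2,\ z\ge0\}$.

In the middle strip $V_y-\vartheta'VV_z=0$, and outside it $\vartheta'=0$. As $\varepsilon\to0$, the integral $\int_0^{3/2-\varepsilon}\big((f_i')^2-\frac{\pi^2}4f_i^2\big)\,dy$ tends to $-\pi/2$ for $i=0$ and to $\pi/2$ for $i=1$. Consequently

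$$\iint\Big((V_y-\vartheta'VV_z)^2-\frac{\pi^2}4V^2\Big)\,dy\,dz\to2\cdot\frac\pi2\Big(\frac4{27}-\frac{14}{27}\Big)=-\frac{10\pi}{27}.$$

We can therefore fix $\varepsilon$ so that

$$\kappa_0:=\iint(V_y-\vartheta'VV_z)^2\,dy\,dz\Big/\iint V^2\,dy\,dz<\frac{\pi^2}4.$$

Take $K\ge\|V_z\|_\infty$, $B:=K\vartheta'$ and $\kappa\in(\kappa_0,\pi^2/4)$. For small $t>0$ the function $v^t(y,z):=tV(y,z/(Kt))$ is admissible in (22), and it gives

$$2\Delta/\|v^t\|_2^2=\kappa_0-\kappa<0.$$

Moreover $v^t\to0$ uniformly and in $W^{1,r}(\Omega)$ for every finite $r$. The extremal is not a local minimum, although $\gamma>0$. Hence neither (G) nor (G′) can be omitted from Theorem 10.
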